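# Logical coherence costs as much as estimation, but avoiding contradictions can cost only the square root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agnostic tests can control the type I and II errors while being logically coherent. We determine what this coherence costs. The cost is the number of observations needed to nearly match, at every parameter value, the power of arbitrary separate tests based on $n$ observations. In normal location models, and in models with densities bounded above and below, it is of the same order as the cost of estimating the whole parameter to precision $n^{-1/2}$. Monotonicity alone, or consonance alone, costs as much. The mere absence of contradictions can be much cheaper. In every model, it is equivalent to the validity of a bootstrap in total variation. In every normal location model, it multiplies the sample size by at least the square root of the factor required by coherence, and this bound is attained. For $d$ normal means, the two costs are of order $n\sqrt d$ and $nd$, and we find both constants. For the model of all distributions, we find the minimax loss of power exactly: avoiding contradictions takes order $n^2$ observations, and no sample size suffices for coherence.

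## 1 Introduction

Tests that are reasonable one at a time can be hard to interpret together. For instance, they can accept two incompatible hypotheses. They can also accept a hypothesis and fail to accept one of its consequences. Such problems have been discussed since Lehmann (1957) and Gabriel (1969). Standard tests can avoid all of them only by following a point estimator (Izbicki and Esteves, 2015).

Agnostic tests, which may remain undecided, offer a way out. Esteves et al. (2016) show that they are logically coherent exactly when they are based on a region estimator. Coscrato, Izbicki and Stern (2018) show that such tests control both error probabilities if the region is a confidence region. They also extend the optimal unilateral tests for a scalar parameter to a coherent collection, at the expense of doubling the size. These results leave open how much power logic costs in general.

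Later work studies Bayesian coherence (Reimann et al., 2022) and the existence of consistent three-way tests (Boeken et al., 2026; Bhadane et al., 2026). When the familywise error rate is already controlled, monotonicity costs nothing (Sonnemann and Finner, 1988); see also Romano et al. (2011) and Tran et al. (2026). Particular coherent procedures, such as that of Scheffé (1953), are known to be conservative. However, we know of no result that compares the best logically constrained tests with separate tests of the same size.

Here, we make this comparison. The two problems in the first paragraph turn out to have different costs. For example, suppose that each test has size $(0.05,0.05)$ and that at most $0.1$ of power may be lost. Then the following sample sizes are asymptotically necessary and sufficient.

| Model | Separate tests | No contradictions | Coherence |
|---|---|---|---|
| $d$ normal means, $d\to\infty$ | $n$ | $1.95\,n\sqrt d$ | $2.70\,nd$ |
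| All distributions, $n\to\infty$ | $n$ | $0.72\,n^2$ | impossible |

Several tools are borrowed. Local entropy and estimation by pairwise tests are due to Le Cam (1973) and Birgé (1983). Comparing a subsample with a resample is the method behind finite de Finetti theorems (Diaconis and Freedman, 1980, 1987). The factor $\sqrt d$ also appears in sample amplification (Axelrod et al., 2024). The gap between checking one candidate and finding the right one underlies identification codes (Ahlswede and Dueck, 1989). Finally, Bickel and Ritov (2003), Acharya et al. (2017) and Han (2021) ask a related question: whether one estimator can be plugged into many functionals.

Section 2 defines the cost of a logical requirement. Section 3 relates coherence to estimation. Section 4 relates the absence of contradictions to the bootstrap and establishes the square-root law. Section 5 computes the entries of the table. Proofs are in Section 7.

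## 2 The cost of a logical requirement

The observations $X_1,X_2,\ldots$ take values in a Polish space $\mathcal X$ and are i.i.d. with law $P_\theta$. The parameter space $\Theta$ is standard Borel, $\theta\mapsto P_\theta$ is measurable, and hypotheses are Borel subsets of $\Theta$. Statistics are universally measurable and may depend on a common auxiliary random variable.

An agnostic test $\phi$ for $H$ takes the values $0$ (accept), $1$ (reject) and $\frac12$ (remain agnostic). Fix $\alpha\in(0,\frac12)$. Following Coscrato et al. (2018), $\phi$ has *size* $(\alpha,\alpha)$ if $\mathbb P_\theta(\phi=1)\le\alpha$ on $H$ and $\mathbb P_\theta(\phi=0)\le\alpha$ on $H^c$. Its *power*, $\pi_\phi(\theta)$, is $\mathbb P_\theta(\phi=0)$ on $H$ and $\mathbb P_\theta(\phi=1)$ on $H^c$.

**Definition 1.** A *collection* is a family $(H_i,\phi_i)_{i\in I}$ in which each $\phi_i$ is a test for $H_i$ of size $(\alpha,\alpha)$. The index set is arbitrary and hypotheses may repeat. We consider the following requirements, each imposed at every outcome.

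- **NC** (no contradictions). Some $\theta\in\Theta$ belongs to all accepted hypotheses and to no rejected one.
- **M** (monotonicity). If $H_i\subseteq H_j$, then $\phi_j\le\phi_i$.
- **U** (union consonance). If $H_i$ and $H_j$ are rejected and $H_k=H_i\cup H_j$, then $H_k$ is rejected.
- **I** (intersection consonance). If $H_i$ and $H_j$ are accepted and $H_k=H_i\cap H_j$, then $H_k$ is accepted.
- **C** (coherence). There is a nonempty region $R\subseteq\Theta$ such that $H_i$ is accepted exactly when $R\subseteq H_i$, and rejected exactly when $R\subseteq H_i^c$.

Coherence implies the other four requirements. Also, if $R$ has confidence $1-\alpha$, then all tests based on it have size $(\alpha,\alpha)$ (Coscrato et al., 2018).

**Definition 2.** For a requirement $\star$ and $N\ge n$, the *minimax loss of power* is
$$
\ell_\star(n,N)=\sup_{(H_i,\phi_i)}\ \inf_{(\psi_i)}\ \sup_{i,\theta}\ \big[\pi_{\phi_i}(\theta)-\pi_{\psi_i}(\theta)\big].
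$$
Here $(H_i,\phi_i)$ ranges over all collections based on $n$ observations. The *replacement* $(H_i,\psi_i)$ ranges over the collections based on $N$ observations that satisfy $\star$.

Fix $\varepsilon\in(\alpha,1-\alpha)$. The *cost* of $\star$ is
$$
N_\star(n)=\inf\{N\ge n:\ell_\star(n,N)\le\varepsilon\}.
$$

Without a requirement the cost would be $n$, so any excess is due to logic. We take $\varepsilon>\alpha$ because a test that ignores the data can have power $\alpha$.

## 3 Logical coherence and estimation

**Assumption 3.** $\Theta$ is a Borel subset of a separable Hilbert space, and there is a constant $B$ such that:

1. $\mathrm{KL}(P_\theta\|P_\eta)\le B|\theta-\eta|^2$ for all $\theta,\eta\in\Theta$.
2. For each $v\in\Theta-\Theta$ and each $N$, some statistic $T_v$ of $N$ observations satisfies, for all $\theta\in\Theta$ and $t\in(0,1]$,
$$
\mathbb P_\theta\big(|T_v-\langle v,\theta\rangle|\ge t|v|^2\big)\le2\exp(-Nt^2|v|^2/B).
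$$

The assumption holds in every *normal location model*, that is, when $P_\theta=\mathcal N(\theta,I_d)$ and $\Theta$ is any Borel subset of $\mathbb R^d$. In this case, $T_v=\langle v,\bar X_N\rangle$ and $B=2$.

It also holds when $\Theta\subseteq L^2(\nu)$ is a set of densities with values in $[1/b,b]$. In this case, $T_v=N^{-1}\sum_iv(X_i)$ and $B=4b$, by the bound $\mathrm{KL}\le\chi^2$ and Bernstein's inequality.

**Definition 4.** The *local entropy* $D(r)$ is the supremum of $\log|F|$ over the finite sets $F\subseteq\Theta$ whose pairwise distances exceed $r/2$ and which lie in a closed ball of radius $r$ centered in $\Theta$. Let
$$
E(\delta)=\sup_{r\ge\delta}\frac{D(r)}{r^2}.
$$

Up to constant factors in its value and its argument, $\delta^{-2}+E(\delta)$ is the classical sample size for estimating $\theta$ to precision $\delta$.

**Theorem 5.** Under Assumption 3, there are $c,C>0$, depending only on $(\alpha,\varepsilon,B)$, such that for every $n$ and every $\star\in\{\mathrm M,\mathrm U,\mathrm I,\mathrm C\}$,
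$$
c\,\big\{n+E(C/\sqrt n)\big\}\ \le\ N_\star(n)\ \le\ C\,\big\{n+E(c/\sqrt n)\big\}.
$$

Hence, keeping only one of the rules of deduction saves nothing beyond constants. The upper bound is attained by a confidence ball that does not depend on the tests being replaced.

**Example 6.** The usual entropy estimates give the following costs. For normal means with at most $s$ nonzero coordinates, $N_{\mathrm C}(n)\asymp ns\log(ed/s)$. For a nondegenerate Hölder ball of densities on $[0,1]^k$, with smoothness $\beta$ and bounded away from zero, $N_{\mathrm C}(n)\asymp n^{1+k/(2\beta)}$.

## 4 Tests without contradictions

### 4.1 Connection to the bootstrap

The agnostic decision gives a simple way of removing contradictions.

**Definition 7.** Let $\hat\theta$ be a $\Theta$-valued estimator based on $N$ observations. The *veto* of $(H_i,\phi_i)$ by $\hat\theta$ is
$$
\psi_i=\begin{cases}0,&\text{if }\phi_i(X_1,\ldots,X_n)=0\text{ and }\hat\theta\in H_i,\\ 1,&\text{if }\phi_i(X_1,\ldots,X_n)=1\text{ and }\hat\theta\notin H_i,\\ \frac12,&\text{otherwise.}\end{cases}
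$$

A veto preserves the size and satisfies NC. It can retain the power even when $\hat\theta$ is far from $\theta$. What matters is that data simulated from $P_{\hat\theta}$ look like real data to someone who does not know $\hat\theta$. This property is measured by
$$
\Delta(n,N)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\big\|\mathbb E_\theta\big[P_{\hat\theta}^{\,n}\big]-P_\theta^n\big\|_{\mathrm{TV}},
$$
where the infimum is over the $\Theta$-valued estimators based on $N$ observations.

**Theorem 8.** Let $\delta\in(0,1)$, $K=\lceil8\delta^{-2}\log(4/(\alpha\delta))\rceil$ and $N\ge Kn$. In every model,
$$
\ell_{\mathrm{NC}}(n,N)\le\max\{\alpha,\Delta(Kn,N)\}+\delta,
\qquad
\Delta(n,N)\le\ell_{\mathrm{NC}}(Kn,N)+\delta .
$$
The first bound is attained by a veto whose estimator does not depend on the collection.

Accurate estimation would require the expectation in $\Delta$ to be outside the norm. This difference is what allows NC to be cheaper than coherence.

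### 4.2 A square-root law

The next result limits the possible saving, whatever the shape of the parameter space.

**Theorem 9.** There are $c,C,K>0$, with $K$ an integer, depending only on $(\alpha,\varepsilon)$, such that in every normal location model and for every $n$,
$$
N_{\mathrm{NC}}(n)\ge c\sqrt{n\,E(C/\sqrt n)} .
$$
Consequently,
$$
\frac{N_{\mathrm{NC}}(Kn)}{n}\ge c\sqrt{\frac{N_{\mathrm C}(n)}{n}},
\qquad\text{while}\qquad
\frac{N_{\mathrm{NC}}(n)}{n}\le\frac{N_{\mathrm C}(n)}{n}.
$$

In particular, if contradictions can be avoided with $O(n)$ observations in such a model, then so can full coherence be obtained. Theorem 11 shows that the square root is attained when $\Theta=\mathbb R^d$. Example 10 shows that the other extreme also occurs.

**Example 10.** Let $\Theta=\{re_1,\ldots,re_d\}$, where $d\ge2$ and $r$ is a large constant times $n^{-1/2}$. A z-test on the $j$-th coordinate accepts $\{re_j\}$ with power close to one. Under NC at most one singleton is accepted, so a replacement identifies $\theta$ with probability bounded away from zero. Fano's inequality and Theorem 5 give $N_{\mathrm{NC}}(n)\asymp N_{\mathrm C}(n)\asymp n\log d$.

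## 5 Exact costs

### 5.1 Normal means

Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$.

**Theorem 11.** Consider the normal location model with $\Theta=\mathbb R^d$. Let $d\to\infty$, let $n$ and $N$ depend on $d$, and let $\tau\in(0,\infty)$.

1. If $\frac nN\sqrt{d/2}\to\tau$, then $\ell_{\mathrm{NC}}(n,N)\to\Phi(\tau-z)$.
2. If $\sqrt{nd/N}\to\tau$, then $\ell_{\mathrm C}(n,N)\to\max\{\alpha,\ \Phi(\tau-z)-\alpha\}$.

Furthermore,
$$
N_{\mathrm{NC}}(n)\sim\frac{n\sqrt{d/2}}{z+\Phi^{-1}(\varepsilon)},
\qquad
N_{\mathrm M}(n)\sim N_{\mathrm C}(n)\sim\frac{nd}{\{z+\Phi^{-1}(\alpha+\varepsilon)\}^2}.
$$

The veto by the sample mean attains the first limit. The lower bounds involve only familiar hypotheses. The first uses balls, as in equivalence testing. The second uses half-spaces, tested by the agnostic z-test of Coscrato et al. (2018), and negations of precise hypotheses.

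### 5.2 The model of all distributions

**Theorem 12.** Let $\mathcal X$ be infinite and let $\Theta$ be the set of all distributions on $\mathcal X$. For $1\le n\le N$, let $\kappa=\prod_{j=0}^{n-1}(1-j/N)$. Then
$$
\ell_{\mathrm{NC}}(n,N)=\min\{1,\alpha/\kappa\},
\qquad
\ell_{\mathrm C}(n,N)=\max\{1-\alpha,\ \ell_{\mathrm{NC}}(n,N)\}.
$$
Also, $\ell_\star(n,N)\ge1-\alpha$ for $\star\in\{\mathrm M,\mathrm U,\mathrm I\}$. Therefore M, U, I and C have infinite cost, while
$$
N_{\mathrm{NC}}(n)\sim\frac{n^2}{2\log(\varepsilon/\alpha)}\qquad\text{as }n\to\infty .
$$

The veto by the empirical distribution is minimax for every $n$ and $N$. Thus, any number of distribution-free tests can be freed of contradictions at a quadratic cost, and no method is cheaper in the worst case.

## 6 Final remarks

Logical coherence joins two demands: that conclusions be compatible, and that they be closed under deduction. Under Assumption 3, the second demand costs as much as estimating the whole parameter. The first can be far cheaper, and a veto suffices to meet it.

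Our costs are worst cases over collections, and a particular collection can be cheaper. Also, the square-root law is proved only for normal location models. Theorem 12 shows that it cannot hold in every model. We do not know whether Assumption 3 implies it.

## 7 Demonstrations

Replacing $(H,\phi)$ by $(H^c,1-\phi)$ exchanges acceptance and rejection. Vetoes and region-based tests respect this symmetry. Therefore, in upper bounds it suffices to bound the loss of power at $\theta\in H$.

**Lemma 13.** If a countable collection satisfies NC, then some estimator $\hat\theta$ always belongs to every accepted hypothesis.

*Proof.* The pairs formed by a vector of decisions and a parameter compatible with it form a Borel subset of $\{0,\frac12,1\}^I\times\Theta$. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), such a set admits a universally measurable selection on its first projection. By NC, the observed decisions lie in this projection. ∎

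The next lemma is a standard form of Fano's inequality.

**Lemma 14.** Let $F\subseteq\Theta$ be finite and suppose that $\mathrm{KL}(P^N_\theta\|P^N_{\theta_0})\le J$ on $F$. Let $(H_\theta)_{\theta\in F}$ be hypotheses such that each point of $\Theta$ lies in at most $q|F|$ of them. If an estimator based on $N$ observations satisfies $\mathbb P_\theta(\hat\theta\in H_\theta)\ge s>0$ on $F$, then $s\log(1/q)\le J+\log2$.

*Proof.* We may assume that $q<1$. Draw $\theta$ uniformly from $F$. The event $\{\hat\theta\in H_\theta\}$ has probability at least $s$ if the data come from $P_\theta$, and at most $q$ if they come from $P_{\theta_0}$. The divergence between these two joint laws is at most $J$. By data processing, it is at least $s\log(1/q)-\log2$. ∎

The rules of deduction turn the ability to check each candidate into the ability to find the right one.

**Lemma 15.** Let $F\subseteq\Theta$ be finite. Suppose that, for each $\theta\in F$, an event $A_\theta$ based on $n$ observations satisfies $\mathbb P_\theta(A_\theta)\ge1-\gamma$ and $\mathbb P_\eta(A_\theta)\le\alpha$ for $\eta\in F\setminus\{\theta\}$. If $\ell>\ell_\star(n,N)$ for some $\star\in\{\mathrm M,\mathrm U,\mathrm I,\mathrm C\}$, then some estimator based on $N$ observations satisfies
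$$
\mathbb P_\theta(\hat\theta=\theta)\ge1-\gamma-\alpha-\ell\qquad\text{for every }\theta\in F .
$$

*Proof.* Test $G_\theta=F\setminus\{\theta\}$ by rejecting on $A_\theta$ and remaining agnostic otherwise. Add $F$ and its singletons to the collection, with tests that are always agnostic. Take a replacement that loses at most $\ell$.

Under $\theta$, the replacement rejects $G_\theta$ with probability at least $1-\gamma-\ell$. Suppose that it also rejects $G_\eta$ for some $\eta\ne\theta$. Under M, it then rejects $\{\theta\}\subseteq G_\eta$. Under U, it then rejects $F=G_\theta\cup G_\eta$. In either case, a fixed true hypothesis is rejected, which has probability at most $\alpha$.

It suffices to let $\hat\theta$ be the unique $\eta$ for which $G_\eta$ is rejected, whenever there is exactly one. The case I follows by taking complements, and C implies M. ∎

**Lemma 16.** Let $\Theta$ lie in a Hilbert space and let $D(r)<\infty$. There are $\theta_0\in\Theta$ and a finite set $F\subseteq\Theta$ within distance $r$ of $\theta_0$ such that $\log|F|\ge D(r)-\log8$ and
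$$
\langle\theta-\theta_0,\theta-\eta\rangle\ge r^2/16\qquad\text{for all distinct }\theta,\eta\in F.\tag{1}
$$
If $D(r)=\infty$, then $F$ can be taken arbitrarily large.

*Proof.* Take a set as in Definition 4, with center $\theta_0$. Split it into eight classes, in each of which $|\theta-\theta_0|^2$ varies by at most $r^2/8$, and keep the largest class. The left side of (1) equals
$$
\tfrac12\big(|\theta-\eta|^2+|\theta-\theta_0|^2-|\eta-\theta_0|^2\big)\ge\tfrac12\big(r^2/4-r^2/8\big).\qquad∎
$$

**Proof of Theorem 5.** *Lower bound.* Let $N=N_\star(n)<\infty$, $s=(1-\alpha-\varepsilon)/3$ and $r\ge C/\sqrt n$, where $C\ge1$. Take $F$ from Lemma 16. For $\theta\in F$ and $v=\theta-\theta_0$, define
$$
A_\theta=\big\{|T_v-\langle v,\theta\rangle|<|v|^2/32\big\},
$$
using $n$ observations.

Suppose that $|F|\ge2$. Since $|\theta-\eta|\le2r$, (1) gives $|v|\ge r/32$. It also gives $\langle v,\theta-\eta\rangle\ge|v|^2/16$ for $\eta\in F\setminus\{\theta\}$. By Assumption 3.2, both $\mathbb P_\theta(A_\theta^c)$ and $\mathbb P_\eta(A_\theta)$ are at most $2\exp(-2^{-20}nr^2/B)$. For large $C$, this is at most $\min\{\alpha,s\}$.

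Lemma 15 with $\ell=\varepsilon+s$ yields an estimator that equals $\theta$ with probability at least $s$. By Lemma 14,
$$
s\log|F|\le BNr^2+\log2 .
$$
This also holds when $|F|=1$. Since $Nr^2\ge1$, it follows that $D(r)/r^2$ is at most a constant times $N$. Take the supremum over $r$ and recall that $N\ge n$.

*Upper bound.* Let $\delta=(\varepsilon-\alpha)/(10\sqrt{Bn})$ and assume that $E(\delta)<\infty$. Let $S\subseteq\Theta$ be a maximal set whose pairwise distances exceed $\delta$. This set is countable.

The part of $\Theta$ in a ball of radius $r$ centered in $\Theta$ is covered by $e^{D(r)}$ such balls of radius $r/2$. Iterate this down to radius $\delta/2$. It follows that a ball of radius $2^j\delta$ centered in $\Theta$ contains at most
$$
\exp\Big(\sum_{i=0}^jD(2^i\delta)\Big)\le\exp\big(\tfrac43E(\delta)4^j\delta^2\big)
$$
points of $S$.

For each pair $\{\eta,\eta'\}\subseteq S$, fix an order and let $v=\eta-\eta'$. Say that $\eta$ beats $\eta'$ if $T_v>\langle v,(\eta+\eta')/2\rangle$, and that $\eta'$ beats $\eta$ otherwise. Let $\hat\theta$ be the first point of $S$ that beats all points of $S$ at distance at least $4\delta$ from it. If there is none, let $\hat\theta$ be any fixed point of $S$.

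Let $\theta^*\in S$ be within $\delta$ of $\theta$. If $|\eta-\theta^*|\ge4\delta$, then $\eta$ beats $\theta^*$ only if $T_v$ deviates from $\langle v,\theta\rangle$ by at least $|v|^2/4$. Therefore, the probability that some such $\eta$ beats $\theta^*$ is at most
$$
\sum_{j\ge3}2\exp\Big\{4^j\delta^2\Big(\tfrac43E(\delta)-\frac N{64B}\Big)\Big\}.
$$
This sum is at most $\alpha$ once $N$ exceeds a constant times $\delta^{-2}+E(\delta)$. Outside this event, $|\hat\theta-\theta^*|<4\delta$.

Hence, $R=\{\eta\in\Theta:|\eta-\hat\theta|\le5\delta\}$ is a nonempty region with confidence $1-\alpha$. Use the tests based on $R$ and let $\theta\in H$. If $H$ contains every parameter within $10\delta$ of $\theta$, then the new power is at least $1-\alpha$ and the loss is at most $\alpha$. Otherwise, some $\eta\notin H$ is within $10\delta$ of $\theta$. By Pinsker's inequality, the original power is then at most $\alpha+10\delta\sqrt{Bn}=\varepsilon$. ∎

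**Proof of Theorem 8.** By Hoeffding's inequality, a frequency over $K$ independent trials deviates from its mean by $\delta/4$ or more, in a given direction, with probability at most $\alpha\delta/4$.

For the first bound, use the veto by an estimator that attains $\Delta(Kn,N)$ within $\delta/2$. At $\theta\in H$, the loss is at most $\min\{\pi_\phi(\theta),\mathbb P_\theta(\hat\theta\notin H)\}$. We may thus assume that $\pi_\phi(\theta)>\alpha+\delta$.

Apply $\phi$ to $K$ blocks of $n$ observations, with independent randomizations. Consider the event that its acceptance frequency exceeds $\alpha+\delta/2$. This event has probability at least $1-\delta/4$ under $\theta$, and at most $\delta/4$ under each $\eta\notin H$. Under $\mathbb E_\theta[P^{Kn}_{\hat\theta}]$, its probability is therefore at most $\mathbb P_\theta(\hat\theta\in H)+\delta/4$. Comparing the two laws gives $\mathbb P_\theta(\hat\theta\notin H)\le\Delta(Kn,N)+\delta$.

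For the second bound, let $\mathcal A$ be a countable algebra that generates the Borel sets of $\mathcal X^n$. For $A\in\mathcal A$ and rational $t$, let $H_{A,t}=\{\eta:P^n_\eta(A)\le t\}$. Accept $H_{A,t}$ if the frequency of $A$ over $K$ blocks is at most $t-\delta/4$, and remain agnostic otherwise. This test has size $(\alpha,\alpha)$. Its power at $\theta$ is at least $1-\delta/4$ whenever $t\ge P_\theta^n(A)+\delta/2$.

Let $\ell=\ell_{\mathrm{NC}}(Kn,N)+\delta/4$ and apply Lemma 13 to a replacement that loses at most $\ell$. For every such $t$, we obtain $\mathbb P_\theta(P^n_{\hat\theta}(A)>t)\le\ell+\delta/4$. Hence,
$$
\mathbb E_\theta\big[P^n_{\hat\theta}(A)\big]\le P^n_\theta(A)+\ell+3\delta/4 .
$$
Take the supremum over $A\in\mathcal A$ and $\theta$. ∎

**Proof of Theorem 9.** We construct hypotheses that are easy to accept one at a time, but of which only a very small fraction can hold together.

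Let $N=N_{\mathrm{NC}}(n)<\infty$, $s=(1-\varepsilon)/3$ and $r\ge C/\sqrt n$, where $C\ge1$. We must show that $N\ge c\sqrt{nD(r)}/r$. Since $N\ge n$, we may assume that $D(r)>5nr^2$. Take $F$ from Lemma 16 and translate so that $\theta_0=0$. Then $L=\log|F|$ satisfies $L\ge D(r)/2\ge nr^2$.

*Step 1: a set whose large subsets have almost the same Gaussian width.* For nonempty $S\subseteq F$, let $w(S)=\mathbb E\max_{\theta\in S}\langle Z,\theta\rangle$, where $Z\sim\mathcal N(0,I_d)$. Note that $0\le w(S)\le r\sqrt{2L}$.

Set $\lambda=\sqrt{L/8}/r$ and let $G\subseteq F$ maximize $\log|S|-\lambda w(S)$. Comparing $G$ with $F$ gives $\log|G|\ge L/2$. Comparing $G$ with its nonempty subsets gives
$$
|S|\le|G|\exp\{-\lambda(w(G)-w(S))\},\qquad S\subseteq G.\tag{2}
$$

*Step 2: the hypotheses and their tests.* Let $a=r^2/64$ and $W=w(G)/\sqrt n$. For $\theta\in G$, define
$$
f_\theta(y)=\langle\theta,y-\theta\rangle,\qquad
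g_\theta(y)=\max_{\theta'\in G\setminus\{\theta\}}f_{\theta'}(y),\qquad
\bar g_\theta(\eta)=\mathbb E\,g_\theta(\eta+Z/\sqrt n),
$$
and
$$
H_\theta=\big\{\eta\in\Theta:\ f_\theta(\eta)\ge-a,\ \ \bar g_\theta(\eta)\le W-2a\big\}.
$$
By (1), $f_{\theta'}(\theta)\le-4a$ for $\theta'\ne\theta$. Hence $\bar g_\theta(\theta)\le W-4a$. Since $f_\theta(\theta)=0$, we have $\theta\in H_\theta$.

Accept $H_\theta$ if $f_\theta(\bar X_n)\ge-a/2$ and $g_\theta(\bar X_n)\le W-3a$, and remain agnostic otherwise. Both $f_\theta$ and $g_\theta$ are $r$-Lipschitz. By Gaussian concentration, each of these two statistics deviates from its mean by $a/2$ or more, in a given direction, with probability at most $\gamma=\exp(-2^{-15}nr^2)$.

Thus, the test accepts with probability at most $\gamma$ outside $H_\theta$, and with probability at least $1-2\gamma$ at $\theta$. Choose $C$ so that $2\gamma\le\min\{\alpha,s\}$. Apply Lemma 13 to a replacement that loses at most $\varepsilon+s$. The resulting estimator satisfies $\mathbb P_\theta(\hat\theta\in H_\theta)\ge s$ on $G$.

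*Step 3: few of the hypotheses hold together.* Fix $\eta\in\Theta$ and let $S_\eta=\{\theta\in G:\eta\in H_\theta\}$. Suppose that $|S_\eta|\ge2$. Pick $\theta\in S_\eta$ and let $S=S_\eta\setminus\{\theta\}$. Since $f_{\theta'}(\eta)\ge-a$ for every $\theta'\in S$,
$$
W-2a\ \ge\ \bar g_\theta(\eta)\ \ge\ -a+w(S)/\sqrt n .
$$
That is, $w(G)-w(S)\ge a\sqrt n$. It follows from (2) that every $\eta$ lies in at most $q|G|$ of the hypotheses, where
$$
q=\max\big\{e^{-L/2},\ 2e^{-\lambda a\sqrt n}\big\}.
$$

*Step 4: conclusion.* We have $\lambda a\sqrt n=r\sqrt{nL}/(64\sqrt8)$ and $L\ge r\sqrt{nL}$. Lemma 14 gives
$$
s\Big(\frac{r\sqrt{nL}}{64\sqrt8}-\log2\Big)\le\frac{Nr^2}2+\log2 .
$$
Since $Nr^2\ge1$ and $L\ge D(r)/2$, the first claim follows.

For the consequence, choose $K$ so large that $C/\sqrt K$ is at most the constant $c$ of Theorem 5. Combine the first claim at $Kn$, the inequality $N_{\mathrm{NC}}(Kn)\ge n$ and the upper bound of that theorem. The last inequality holds because C implies NC. ∎

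**Proof of Theorem 11.** Let $Q_y$ be the law of $(X_1,\ldots,X_n)$ given $\bar X_N=y$, which does not depend on $\theta$. Under $Q_y$, we have $\bar X_n\sim\mathcal N(y,(1-n/N)I_d/n)$. The residuals $X_i-\bar X_n$ are independent of $\bar X_n$ and have the same law as under $P^n_y$.

*Upper bound in 1.* Use the veto by $\bar X_N$. The loss at $\theta\in H$ is at most $\sup_{y\notin H}Q_y(\phi=0)$. For $y\notin H$, we have $P^n_y(\phi=0)\le\alpha$. The likelihood ratio $dQ_y/dP_y^n$ decreases in $|\bar X_n-y|$, so the Neyman–Pearson lemma gives
$$
Q_y(\phi=0)\le\mathbb P\big((1-n/N)\chi^2_d\le q_\alpha\big),
$$
where $q_\alpha=d-z\sqrt{2d}+o(\sqrt d)$ is the $\alpha$-quantile of $\chi^2_d$. The right side converges to $\Phi(\tau-z)$.

*Lower bound in 1.* For $\theta\in\mathbb Q^d$, let $H_\theta$ be the closed ball of radius $\rho$ around $\theta$. Accept it if $n|\bar X_n-\theta|^2$ is below the $\alpha$-quantile of the noncentral law $\chi^2_d(n\rho^2)$, and remain agnostic otherwise. This test has size $(\alpha,\alpha)$. Denote its power at $\theta$ by $p_\rho$, and note that $p_\rho\ge\alpha$.

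If $\ell>\ell_{\mathrm{NC}}(n,N)$, Lemma 13 gives an estimator with $\mathbb P_\theta(|\hat\theta-\theta|\le\rho)\ge p_\rho-\ell$ on $\mathbb Q^d$. By upper semicontinuity, this holds on $\mathbb R^d$. Average over a $\mathcal N(0,\sigma^2I_d)$ prior. Among balls of radius $\rho$, the one centered at the posterior mean has the largest posterior probability. Letting $\sigma\to\infty$, we obtain
$$
\ell_{\mathrm{NC}}(n,N)\ge p_\rho-\mathbb P(\chi^2_d\le N\rho^2).\tag{3}
$$
Take $\rho^2=(1-\delta)d/N$. The last term vanishes in the limit. Since $n\rho^2/\sqrt{2d}\to(1-\delta)\tau$, we have $p_\rho\to\Phi((1-\delta)\tau-z)$. Let $\delta\to0$.

Letting $\rho\to0$ in (3) also shows that $\ell_{\mathrm C}\ge\ell_{\mathrm{NC}}\ge\alpha$ for all $n$ and $N$.

*Upper bound in 2.* With probability $\alpha-1/d$, let $R=\{\bar X_N\}$. Otherwise, let $R$ be the open ball around $\bar X_N$ with confidence $1-1/d$. Its radius $\rho$ satisfies $\sqrt n\rho\to\tau$. The region $R$ has confidence at least $1-\alpha$.

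By Pinsker's inequality, $\|Q_y-P^n_y\|_{\mathrm{TV}}=O(n\sqrt d/N)\to0$. Let $\theta\in H$ and condition on $\bar X_N=y$. There are three cases.

- If $y\notin H$, then $\phi$ accepts with probability at most $\alpha+o(1)$.
- If $y\in H$ and the ball meets $H^c$, then $\phi$ accepts with probability at most $\Phi(\sqrt n\rho-z)+o(1)$, by the Neyman–Pearson lemma. The new test accepts with probability $\alpha-1/d$.
- If the ball lies in $H$, then the new test always accepts.

The error terms are uniform in $H$, $\phi$ and $y$. Hence the loss is at most $\max\{\alpha,\Phi(\tau-z)-\alpha\}+o(1)$.

*Lower bound in 2.* It remains to show that $\liminf\ell_{\mathrm M}\ge\Phi(\tau-z)-\alpha$. For each unit vector $u$ and real $t$, accept $H_{u,t}=\{\eta:\langle u,\eta\rangle\le t\}$ when $\langle u,\bar X_n\rangle\le t-z/\sqrt n$, and reject it when $\langle u,\bar X_n\rangle>t+z/\sqrt n$. Add all hypotheses $\mathbb R^d\setminus\{\theta\}$, with tests that are always agnostic. Take a monotone replacement that loses at most $\ell=\ell_{\mathrm M}+1/d$.

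Let $\delta\in(0,\frac13)$ and $\rho=\sqrt{d/N}$. Let $u\mapsto\bar u$ be a measurable rounding of the unit sphere to a finite subset of it, with $\langle u,\bar u\rangle\ge1-\delta$. Let $t^*(u)$ be the infimum of the rational $t$ for which the replacement accepts $H_{\bar u,t}$. By monotonicity and the bound on the loss, for all $\theta$ and $u$,
$$
\mathbb P_\theta\big(t^*(u)\le\langle\bar u,\theta\rangle+(1-3\delta)\rho\big)\ge\Phi\big((1-3\delta)\sqrt n\rho-z\big)-\ell.\tag{4}
$$
Accepting a half-space that misses $\theta$ forces the acceptance of $\mathbb R^d\setminus\{\theta\}$. Therefore,
$$
\mathbb P_\theta\big(t^*(u)<\langle\bar u,\theta\rangle\text{ for some }u\big)\le\alpha.\tag{5}
$$

Draw $\theta\sim\mathcal N(0,dI_d)$ and let $m$ be the posterior mean. Then $\theta-m\sim\mathcal N(0,(N+1/d)^{-1}I_d)$, independently of the data and of the auxiliary randomization. Consider the data-dependent set
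$$
A=\big\{u:t^*(u)\le\langle\bar u,m\rangle+(1-2\delta)\rho\big\}.
$$
Let $U$ be uniform on the sphere and independent of everything else. Since $\langle\bar U,\theta-m\rangle/\rho\to0$ in probability, (4) gives
$$
\mathbb P(U\in A)\ge\Phi((1-3\delta)\tau-z)-\ell-o(1).
$$

The direction $V=(\theta-m)/|\theta-m|$ is also uniform and independent of $A$. Hence $\mathbb P(V\in A)=\mathbb P(U\in A)$. With probability tending to one,
$$
\langle\bar V,\theta-m\rangle\ge(1-\delta)|\theta-m|>(1-2\delta)\rho .
$$
When this holds, $V\in A$ implies $t^*(V)<\langle\bar V,\theta\rangle$. By (5), $\mathbb P(V\in A)\le\alpha+o(1)$. Combine the two bounds and let $\delta\to0$.

The formulas for the costs follow because each loss is nonincreasing in $N$, $\ell_{\mathrm M}\le\ell_{\mathrm C}$ and $\varepsilon>\alpha$. ∎

**Proof of Theorem 12.** *Upper bounds.* Let $\hat P$ be the empirical distribution of the $N$ observations. Given $\hat P$, the first $n$ observations are a sample without replacement. A sample of size $n$ with replacement uses distinct indices with probability $\kappa$ and, given this event, has that same law. Therefore, whenever $\hat P\notin H$,
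$$
\mathbb P(\phi=0\mid\hat P)\le\min\{1,\ \hat P^n(\phi=0)/\kappa\}\le\min\{1,\alpha/\kappa\}.\tag{6}
$$
This bounds the loss of the veto by $\hat P$.

For coherence, let $R=\{\hat P\}$ with probability $\alpha$ and $R=\Theta$ otherwise. The conditional loss is at most $1-\alpha$ if $\hat P\in H$, and is bounded by (6) if not.

*Lower bounds.* Let $q>N/\alpha$ be a prime and identify $\mathbb F_q^2$ with a subset of $\mathcal X$. For each polynomial $f$ over $\mathbb F_q$ of degree at most $N$, let $P_f$ be uniform on its graph.

Draw $f$ uniformly and take $N$ observations from $P_f$. Given the data, the value of $f$ at any unobserved abscissa is uniform. Thus, each polynomial has posterior probability at most $1/q$. Likewise, each unobserved point lies on the graph with posterior probability at most $1/q$.

Two distinct graphs share at most $N$ points. Hence Lemma 15 applies, with $\gamma=0$, to the events "$X_1$ lies on the graph of $f$". It gives $1-\alpha-\ell_\star\le1/q$ for $\star\in\{\mathrm M,\mathrm U,\mathrm I,\mathrm C\}$. Let $q\to\infty$.

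For NC, let $A_f$ be the event that the $n$ observations are distinct points of the graph of $f$. Fix $\delta>0$ and let
$$
H_f=\{P_f\}\cup\{Q:Q^n(A_f)>\kappa+\delta\}.
$$
On $A_f$, accept $H_f$ with probability $p=\min\{1,\alpha/(\kappa+\delta)\}$. Otherwise, remain agnostic. This test has size $(\alpha,\alpha)$, and its power at $P_f$ is at least $p(1-n^2/q)$. For $\ell>\ell_{\mathrm{NC}}(n,N)$, Lemma 13 gives an estimator $\hat Q$ such that
$$
\mathbb P(\hat Q\in H_f)\ge p(1-n^2/q)-\ell .
$$

Let $\xi$ be the mass that $\hat Q$ gives to the unobserved points of the graph, so that $\mathbb E\xi\le1/q$. There are at most $N$ observed points. By Maclaurin's inequality, $n$ draws from $\hat Q$ are distinct observed points with probability at most $n!\binom NnN^{-n}=\kappa$. Hence $\hat Q^n(A_f)\le\kappa+n\xi$, and
$$
\mathbb P(\hat Q\in H_f)\le\mathbb P(\hat Q=P_f)+\mathbb P(n\xi>\delta)\le\frac1q+\frac n{q\delta}.
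$$
Let $q\to\infty$ and then $\delta\to0$ to obtain $\ell_{\mathrm{NC}}(n,N)\ge\min\{1,\alpha/\kappa\}$.

Since $\ell_{\mathrm C}\ge\ell_{\mathrm{NC}}$, both formulas are proved. The expression for $N_{\mathrm{NC}}(n)$ follows from $-\log\kappa=(1+o(1))\,n^2/(2N)$ when $N\asymp n^2$. ∎
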